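# The price of calibrating a Gibbs posterior for value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gibbs posterior for value-at-risk (VaR) has a learning rate that is tuned to give its credible intervals frequentist coverage. We determine what a coverage guarantee must cost in length. Let $n$ be the sample size and $q\ge1/2$ the VaR level, and suppose that $k=nq(1-q)$ is large. Consider flat-prior highest posterior density intervals whose data-driven learning rate guarantees nominal coverage for every continuous loss distribution. Over a class of distributions with a Lipschitz density near VaR and a polynomial tail bound, the smallest achievable worst-case relative excess in expected length has exact order $k^{-2/5}$. Excess is measured against the normal-theory interval with known standard error. The order-statistic interval has the same guarantee and excess $O(k^{-1/2})$, so no learning rate can match it. Without smoothness, a calibrated flat-prior interval can be forced, with nonvanishing probability, to be longer than the order-statistic interval by any factor below two, and two is sharp.

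*Keywords and phrases:* Distribution-free coverage; expected length; learning rate; minimax lower bound; quantile.

## 1 Introduction

Under Solvency II, an insurer's capital requirement is a high quantile of its loss distribution, the value-at-risk (VaR), and a report of that quantile is more useful with a reliable interval around it. Syring, Hong and Martin (2019) obtain such intervals from a Gibbs posterior, which needs no model for the losses. They study its consistency and root-$n$ concentration, and they tune its learning rate by the bootstrap method of Syring and Martin (2019). Other ways to select a learning rate are given by Grünwald and van Ommen (2017), Holmes and Walker (2017) and Lyddon et al. (2019).

The coverage theory closest to our problem is first-order and concerns a fixed, regular distribution. Bhattacharya and Martin (2022) prove a Bernstein–von Mises theorem for Gibbs posteriors on quantiles. Pourmohamad et al. (2026) give conditions under which calibrated Gibbs quantile bounds have asymptotically nominal coverage, and Tanaka (2026) does the same for a variance-matching rule. The recognized limitation of a scalar learning rate is that it cannot correct the shape of a multivariate posterior (Syring and Martin 2019). For a single quantile at a single confidence level, there is one constraint and one parameter with which to meet it. One might therefore hope that a good enough rule would match the order-statistic interval of Thompson (1936) in both coverage and length.

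In this paper we show that no rule does, and we find the exact order of the shortfall. Let $k=nq(1-q)$, which for a high level $q$ is essentially the expected number of claims above VaR. Take highest posterior density intervals under a flat prior, and require nominal coverage at every continuous distribution. As $k\to\infty$, their minimax relative excess length over a Lipschitz class is of order $k^{-2/5}$, against $O(k^{-1/2})$ for the order-statistic interval. The lower bound also holds for bounded, positive, log-concave priors, and it applies to approximate methods such as the bootstrap as a trade-off between length and undercoverage. We know of no earlier lower bound on length that covers all learning-rate rules for a quantile.

The reason is that the learning rate changes the length of the interval but hardly moves its midpoint. Suppose the loss density has a faint ripple whose period is twice that length. The interval then undercovers when VaR lies in a trough. Its two ends are always in opposite phase, so lengthening it to reach a trough wastes as much at a crest.

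Several devices in the proofs are borrowed. Balancing average length against average coverage follows Pratt (1961) and the least favorable mixture method, as in Elliott et al. (2015). Hiding a perturbation behind a random sign is standard in nonparametric testing (Ingster and Suslina 2003). The matching construction uses a Fejér taper and a split-sample estimate of a square, as in Bickel and Ritov (1988).

Section 2 reviews the intervals in question. Section 3 proves the lower bound and gives a rule that attains it, whose length is analyzed in Appendix A. Section 4 contains examples in which the cost is of first order or calibration is impossible, and Section 5 concludes.

## 2 Review of Gibbs credible intervals

Let $X_1,\dots,X_n$ be iid from a distribution $P$ on $[0,\infty)$ with continuous distribution function $F$, and let $\theta^\star=F^{-1}(q)$. The level $q\in[1/2,1)$ may vary with $n$, while $\alpha\in(0,1)$ is fixed. With $\Phi,\phi$ the standard normal distribution function and density, and $F_n$ the empirical distribution function, write
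$$k=nq(1-q),\qquad \tau=\sqrt k,\qquad z=\Phi^{-1}(1-\alpha/2),\qquad S(\theta)=n\{F_n(\theta)-q\}/\tau .$$
Unless stated otherwise, limits are taken as $k\to\infty$, uniformly in $(n,q)$.

The empirical discrepancy of Syring, Hong and Martin (2019) is
$$D_n(\theta)=\frac1{2n}\sum_{i=1}^n(|\theta-X_i|-X_i)+\frac{(1-2q)\theta}2 .$$
It is convex with right derivative $F_n-q$. For a prior density $\pi$ and learning rate $\omega>0$, the Gibbs posterior density is therefore
$$\pi_{n,\omega}(\theta)\propto e^{-\omega nD_n(\theta)}\pi(\theta)\propto\exp\Big\{-\omega\tau\int_0^\theta S\Big\}\pi(\theta),\qquad\theta\ge0. \tag{1}$$
Throughout, $\pi$ is fixed, bounded, log-concave and positive on $(0,\infty)$. This includes the flat prior and the gamma priors with shape at least one that those authors use.

Following Syring and Martin (2019), a *credible interval* means a highest posterior density interval: a closed interval of posterior probability $1-\alpha$ on which the density is at least as large as it is anywhere outside. A *rule* is any measurable, possibly randomized, choice of $\omega$ and of a corresponding credible interval $C$. We call a rule *calibrated* if $P(\theta^\star\in C)\ge1-\alpha$ for every continuous $P$.

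For $0<x<\tau$, let $I(x)$ be the closure of $\{\theta:|S(\theta)|\le x\}$. For fixed $x$ and large $k$, its endpoints are order statistics of ranks $nq\pm x\tau+O(1)$. The *order-statistic interval* is $I_n=I(z_n)$, where $z_n$ is the $1-\alpha$ quantile of $|S(\theta^\star)|$. Since $nF_n(\theta^\star)$ is binomial, $z_n$ does not depend on $P$, and $I_n$ has coverage at least $1-\alpha$. The Berry–Esseen theorem gives $z_n=z+O(1/\tau)$.

**Lemma 2.1.** *Under the flat prior, every level set $\{\theta\ge0:D_n(\theta)\le t\}$ with $t>\min D_n$ is a credible interval for some $\omega$. The smallest level set containing $I(x)$ has length at most $2|I(x)|$.*

*Proof.* The posterior probability of the level set is continuous in $\omega$, and tends to 0 as $\omega\to0$ and to 1 as $\omega\to\infty$. For the second claim, $|\int_{I(x)}S|\le x|I(x)|$, while $|S|>x$ outside $I(x)$. Hence extending one end by at most $|I(x)|$ equalizes $D_n$ at the two ends or reaches zero. □

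## 3 Calibration for VaR

### 3.1 Formulation

Coverage is required everywhere, but we assess length only at regular distributions. If $P$ has a density $f$ near $\theta^\star$ with $f(\theta^\star)>0$, put $s=q(1-q)/f(\theta^\star)$ and $\lambda=s/\tau$. Then $\lambda$ is the asymptotic standard error of the sample quantile. Fix $L\ge4$, and let $\mathcal P_L$ contain the continuous $P$ for which

(i) $f$ is Lipschitz with constant $Lf(\theta^\star)/s$ on $[\theta^\star-s/L,\ \theta^\star+s/L]$;

(ii) $|F^{-1}(1-y(1-q))-\theta^\star|\le Ls(y^L+y^{-L})$ for $0<y<1/(1-q)$.

The Pareto and Weibull distributions simulated by Syring, Hong and Martin (2019) satisfy these conditions for a single $L$ and all $q\ge1/2$. Define the *excess length* of an interval procedure by
$$\mathcal E(C)=\sup_{P\in\mathcal P_L}\Big\{\frac{E_P|C|}{2z\lambda}-1\Big\}.$$

**Lemma 3.1.** *Uniformly over $\mathcal P_L$, we have $E|I_n|=2z\lambda\{1+O(k^{-1/2})\}$ and $E|I(2z)|^2=O(\tau^2\lambda^2)$.*

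*Proof.* Write $X_{(j)}=F^{-1}(U_{(j)})$ with $U_{(j)}$ a uniform order statistic and $j=nq+O(\tau)$. The scaled beta variable $(1-U_{(j)})/(1-q)$ has bounded moments of orders $\pm2L$. So (ii) gives $E(X_{(j)}-\theta^\star)^2=O(s^2)$, which proves the second claim.

Next, $V_j=n(U_{(j)}-q)/\tau$ has mean $(j-nq)/\tau+O(1/\tau)$ and bounded moments of every order. By (i), $(X_{(j)}-\theta^\star)/\lambda=V_j+O(V_j^2/\tau)$ when $|V_j|\le\tau/(4L)$. The complementary event contributes $O(1/\tau)$ to the expectation, by the Cauchy–Schwarz inequality. Apply this to the two endpoints of $I_n$. □

Our main result is that, under the flat prior and as $k\to\infty$,
$$\inf_{C\text{ calibrated}}\mathcal E(C)\asymp k^{-2/5}. \tag{2}$$
It follows from Theorems 3.2, 3.3 and A.1. By Lemma 3.1, it remains true if $E_P|I_n|$ replaces $2z\lambda$ in the definition of $\mathcal E$.

### 3.2 Lower bound

The lower bound needs coverage only near the uniform distribution. Let $\mathcal U$ contain the distributions on $[0,1]$ whose density is everywhere within $k^{-1/3}$ of one, and put
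$$\eta(C)=\sup_{P\in\mathcal U}\{1-\alpha-P(\theta^\star\in C)\}.$$

**Theorem 3.2.** *There is a constant $c>0$, depending only on $\alpha$, with the following property. For each prior as in Section 2 and all sufficiently large $k$, every rule satisfies*
$$\mathcal E(C)+\frac{\eta(C)}{2z\phi(z)}\ge c\,k^{-2/5}.$$
*In particular, $\mathcal E(C)\ge ck^{-2/5}$ for every calibrated rule.*

*Proof.* Let $A$ be a large constant, let $m\sim A\tau^{1/5}$ be a multiple of $4z$, and set $\epsilon=\tau^{-1/2}m^{-3/2}$. Then
$$\epsilon\sim A^{5/2}m^{-4},\qquad \epsilon^2\tau m=m^{-2},\qquad 1/\tau=o(m^{-4}).$$
Implied constants below do not depend on $A$, though the required size of $k$ may. Only the constants multiplying $1/\tau$ depend on the prior.

*Step 1: two mixtures.* Use the coordinate $u=(x-q)/\lambda$ with $\lambda=q(1-q)/\tau$. The data $u_i$, the function $S$ and all intervals are expressed in this coordinate. A uniform sample on $[0,1]$ has intensity $\tau$ on $[-\tau/(1-q),\tau/q]$.

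On this range let $g$ be continuous, zero on $[-m^2,m^2]$, constant on each side beyond $\pm2m^2$, and linear in between, with $\int_{u>0}g=\tau=-\int_{u<0}g$. Its two constant values are $-(1-q)$ and $q$, up to factors $1+O(m^2/\tau)$, and $\int g^2=\tau+O(m^2)$. Put $\kappa=\pi/(2z)$, so that $\cos\kappa z=0$, and define a ripple and its primitive by
$$\psi(u)=\cos(\kappa u)1\{|u|\le m\},\qquad\Psi(u)=\kappa^{-1}\sin(\kappa u)1\{|u|\le m\}.$$

For $|h|\le m^{3/2}$ and $\iota\in\{-1,0,1\}$, let $P_{h,\iota}$ have density $1+hg/\tau+\iota\epsilon\psi$ with respect to the uniform distribution. It belongs to $\mathcal U$, and
$$E\,S(u)=u-h+\iota\epsilon\Psi(u),\qquad|u|\le m^2. \tag{3}$$
On the original scale, $P_{h,0}$ has density one at its VaR, density at least $1/2$ on $[0,1]$, and Lipschitz constant $O(m^{-1/2})/s$ there. So it belongs to $\mathcal P_L$ and has standard error $\lambda$.

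Let $w$ be the $N(0,m^2)$ density conditioned on $[-m^{3/2},m^{3/2}]$, and draw $\theta\sim w$. Consider two ways to generate the sample.

- Under $Q_0$, it comes from $P_{\theta,0}$.
- Under $Q_1$, draw $\iota=\pm1$ with probabilities $(1-\iota\cos\kappa\theta)/2$, and take the sample from $P_{\theta+\iota\epsilon\Psi(\theta),\iota}$.

By (3), the VaR is $\theta$ in both cases.

Let $l(h)=\sum_i\log\{1+hg(u_i)/\tau\}$ and $Z_\iota=\prod_i\{1+\iota\epsilon\psi(u_i)\}$. Because $g$ and $\psi$ have disjoint supports, the likelihood is $e^{l(h)}Z_\iota$. Hence any interval procedure satisfies $Q_1(\theta\in C)=E_{Q_0}\int_Cp$, where
$$p(\theta)=\frac{w(\theta)}{\int we^{l}}\sum_{\iota=\pm1}\frac{1-\iota\cos\kappa\theta}2\,e^{l(\theta+\iota\epsilon\Psi(\theta))}Z_\iota .$$
Setting $J(C)=|C|-\phi(z)^{-1}\int_Cp$, we obtain
$$E_{Q_0}J(C)=E_{Q_0}|C|-Q_1(\theta\in C)/\phi(z). \tag{4}$$

*Step 2: the shape of $p$.* Let $Y=l'(0)=\tau^{-1}\sum_i g(u_i)$ and $T=\epsilon\sum_i\psi(u_i)$. Let $\Omega$ be the event that
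$$\sup_{|h|\le m^{3/2}}|l''(h)+1|\le m^{-2},\qquad \sup_{|u|\le m^2}|S(u)-u+Y|\le m^{-1},$$
$$|Y|\le m^{5/4},\qquad |T|\le m^{-3/4},\qquad\sum_i\psi(u_i)^2\le2\tau m .$$
Under both mixtures, $\Omega^c$ has probability smaller than any power of $1/m$. This follows from Bernstein's inequality, the Gaussian tail of $w$, and these facts under $P_{h,\iota}$.

- On the stated range, $-l''=\{1+O(m^2/\tau)\}\tau^{-2}\sum_i g(u_i)^2$. The normalized sum has mean $1+O(m^2/\tau)$ and variance $O(\tau^{-2})$.
- We have $S(u)+Y=\tau^{-1}\sum_i[1\{u_i\le u\}-q+g(u_i)]$, and the summands nearly cancel outside $[-2m^2,2m^2]$. The mean is $u+o(1/m)$ and the variance is $O(m^2/\tau)$. Monotonicity of $S$ reduces the supremum to a grid of mesh $m^{-2}$.
- $Y$ has mean $h\{1+o(1)\}$ and variance $O(1)$. The mean and variance of $T$ are $O(m^{-2})$, and $\sum_i\psi(u_i)^2$ has mean asymptotic to $\tau m$.

Put $\rho=m^{-1}+|Y|m^{-2}+|T|$. Then $\rho\le3m^{-3/4}$ on $\Omega$, and a fourth-moment calculation gives
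$$E_{Q_0}\rho^4=O(m^{-4}). \tag{5}$$

On $\Omega$, the function $\log w+l$ has derivative $Y$ at zero and second derivative $-1+O(m^{-2})$. Its maximizer $\mu$ therefore satisfies $\mu=Y+O(\rho)$, and
$$\frac{w(\theta)e^{l(\theta)}}{\int we^l}=\phi(\theta-\mu)+O(m^{-2})e^{-(\theta-\mu)^2/4},\qquad\theta\in\mathbb R .$$
Also $Z_\iota=1+\iota T+O(\rho^2)$. Shifting the argument of $l$ by $\iota\epsilon\Psi(\theta)$ changes it by $O(\epsilon m^{3/2})=o(m^{-2})$. Thus, on $\Omega$,
$$p(\theta)=\phi(\theta-\mu)(1-T\cos\kappa\theta)+O(\rho^2)e^{-(\theta-\mu)^2/4}, \tag{6}$$
$$S(u)=u-\mu+e(u),\qquad \sup_{|u-\mu|\le m}|e(u)|=O(\rho). \tag{7}$$

*Step 3: no learning rate improves much on a fixed length.* Define
$$\bar S(y)=\frac1{2z}\int_{y-z}^{y+z}S(u)\,du, \tag{8}$$
let $\hat y$ be its smallest zero, and put $C_0=[\hat y-z,\hat y+z]$. By (7), $\hat y=\mu+O(\rho)$ on $\Omega$. We claim that, on $\Omega$, every credible interval $C$, for every $\omega$, satisfies
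$$J(C)\ge J(C_0)-O(\rho^4+1/\tau). \tag{9}$$

By (6), $J(C)=\int_C\{1-\phi(\theta-\mu)/\phi(z)\}\,d\theta+O(\rho)$. The integral is minimized by $[\mu-z,\mu+z]$, and exceeds its minimum by a positive constant if either endpoint is moved by more than $z/2$. We may therefore assume that the endpoints of $C=[y-r,y+r]$ are within $z/2$ of $\mu\mp z$.

In the present coordinate, (1) has log density $-\omega'\int S+\log\pi$, with $\omega'=\omega\tau\lambda$. The prior term has Lipschitz constant $O(1/\tau)$ on $|u|\le m^2$. Let $d=6z/(1-\alpha)$. Comparing the posterior probabilities of $C$ and $[\mu-d,\mu+d]$ gives
$$1-\alpha\le\frac{3z}{2d}\exp\{2d(d+1)\omega'+o(1)\},$$
so $\omega'$ is bounded away from zero. Since the posterior density is equal at the endpoints of $C$, it follows that $\int_CS=O(1/\tau)$. By (7),
$$y-\mu+\frac1{2r}\int_Ce=O(1/\tau),\qquad\hat y-\mu+\frac1{2z}\int_{C_0}e=0 .$$
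The two averages of $e$ differ by $O(\rho)(|y-\hat y|+|r-z|)$. Subtracting gives
$$|y-\hat y|=O(\rho|r-z|+1/\tau). \tag{10}$$

Now pass from $C_0$ to $C$ by changing first the half-length and then the midpoint. For $v\in[z/2,3z/2]$, (6) gives
$$p(\hat y+v)+p(\hat y-v)=2\phi(v)\{1-T\cos(\kappa\hat y)\cos(\kappa v)\}+O(\rho^2).$$
Because $\cos\kappa z=0$, this equals $2\phi(v)+O(\rho|v-z|+\rho^2)$. Integrating from $z$ to $r$ shows that the first change adds at least $c_0(r-z)^2-O(\rho^2)|r-z|$ to $J$, for a constant $c_0>0$.

For midpoints $y'$ between $\hat y$ and $y$, (6) gives $p(y'+r)-p(y'-r)=O(\rho)$. By (10), the second change alters $J$ by $O(\rho^2|r-z|+1/\tau)$. Minimizing over $r$ proves (9).

*Step 4: the fixed-length interval undercovers.* Condition on $(\theta,\iota)$ under $Q_1$. The interval $C_0$ misses $\theta$ on each of the disjoint events $\bar S(\theta+z)<0$ and $\bar S(\theta-z)>0$.

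Each of $\tau\bar S(\theta\pm z)$ is a sum of bounded iid terms that agree with $1\{u_i\le\theta\}-q$ unless $|u_i-\theta|\le2z$. Its variance is therefore $\tau^2+O(\tau)$. By (3), the means of $\bar S(\theta+z)$ and $-\bar S(\theta-z)$ are each $z+O(\epsilon)$, and their sum is $2z+\iota\epsilon\Delta(\theta)$, where
$$\Delta(\theta)=\frac1{2z}\int_0^{2z}\{\Psi(\theta+v)-\Psi(\theta-v)\}\,dv .$$
The Berry–Esseen theorem bounds the conditional coverage above by
$$1-\alpha+\phi(z)\iota\epsilon\Delta(\theta)+O(\epsilon^2+1/\tau).$$

The function $\Delta$ is bounded, equals $2\cos(\kappa\theta)/(z\kappa^2)$ for $|\theta|\le m-2z$, and vanishes for $|\theta|\ge m+2z$. Since $E(\iota\mid\theta)=-\cos\kappa\theta$, averaging gives
$$Q_1(\theta\in C_0)\le1-\alpha-\phi(z)\{c_1+o(1)\}\epsilon,\qquad c_1=\frac{2\Phi(1)-1}{z\kappa^2}. \tag{11}$$

*Step 5: conclusion.* On $\Omega^c$, use $J(C)-J(C_0)\ge-2z-\phi(z)^{-1}\int p$. The expected contribution of that event is at least $-2zQ_0(\Omega^c)-Q_1(\Omega^c)/\phi(z)$, which is negligible. So (5) and (9) give $E_{Q_0}\{J(C)-J(C_0)\}\ge-O(m^{-4})$.

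We also have $Q_1(\theta\in C)\ge1-\alpha-\eta(C)$. Combining these bounds with (4) and (11) yields
$$E_{Q_0}|C|-2z+\eta(C)/\phi(z)\ge\{c_1+o(1)\}\epsilon-O(m^{-4}).$$
Since $\epsilon\sim A^{5/2}m^{-4}$, a large fixed $A$ makes the right side at least $c_1\epsilon/2$, which is of order $k^{-2/5}$. Finally, $E_{Q_0}|C|-2z\le2z\,\mathcal E(C)$, because $Q_0$ mixes over members of $\mathcal P_L$. □

### 3.3 Tuning the scale

To attain the bound, we adjust the two critical values of the sign test so that the accepted values of $\theta$ nearly form a level set of $D_n$. The adjustments to the two tails cancel except at ripples like those above. A quadratic term pays for what remains.

From now on let $m=2\lceil\tau^{1/5}\rceil$. Define $\Lambda(v)=(1-|v|/(2z))_+$ and
$$K(v)=\frac12\sum_{j=0}^{m-1}(-1)^j\Big(1-\frac jm\Big)\big\{\Lambda(v-(2j+1)z)+\Lambda(v+(2j+1)z)\big\},$$
$$K_-(v)=\Lambda(v)1\{v\le0\}-K(v+z),\qquad K_+(v)=\Lambda(v)1\{v>0\}-K(v-z).$$
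Collecting terms gives
$$H(v):=K_-(v)+K_+(v)=\frac1{2m}\sum_{1\le|j|\le m}(-1)^j\Lambda(v-2jz).$$
Because $m$ is even, $\int K=z$ and $\int K_\pm=\int H=0$. Because the coefficients alternate, $K$, $K_\pm$ and $mH$ have primitives bounded uniformly in $m$.

---

**Algorithm 1 — Distribution-free tuning for VaR.**

Split the sample by index into two halves of size $n_1=\lfloor n/2\rfloor$. Accept every $\theta$ with $|S(\theta)|\le z/2$. For each other $\theta$, do the following.

1. In each half, retain the first $\lfloor(1-m^{-4})n_1q\rfloor$ observations that are at most $\theta$ and the first $\lfloor(1-m^{-4})n_1(1-q)\rfloor$ that exceed $\theta$, in index order. Reject $\theta$ if there are too few.

2. Let $N=\lceil\tau^{4/3}\rceil$. In half $j$, let $\theta+d_j$ be the $N$th smallest retained observation above $\theta$, and set $\hat\lambda_j=\tau d_j/(2N)$. For a function $G$, put
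$$A_j[G]=\frac2\tau\sum_{i\text{ retained in half }j}G\big((X_i-\theta)/\hat\lambda_j\big).$$

3. Compute $a_j=A_j[K_+]$, $b_j=A_j[K_-]$, $t_j=a_j+b_j$ and $t_j'=A_j[H(\cdot-2z)]$. Reset all four to zero unless $|a_j|,|b_j|\le m^{-1}$ and $|t_j|,|t_j'|\le m^{-5/2}$.

4. Set
$$a=\tfrac12(a_1+a_2)+m^4t_1't_2'+m^{-4},\qquad b=\tfrac12(b_1+b_2)+m^4t_1t_2+m^{-4}.$$
Accept $\theta$ if and only if $-(z+a+za^2)\le S(\theta)\le z+b+zb^2$.

Let $\widehat C$ be the smallest level set of $D_n$ containing all accepted values. Return an $\omega$ for which $\widehat C$ is the flat-prior credible interval.

---

Note that $|a|,|b|\le3/m$. For large $k$, the closure of the accepted set thus lies between $I(z/2)$ and $I(2z)$, and Lemma 2.1 provides the required $\omega$.

**Theorem 3.3.** *Algorithm 1 is calibrated whenever $k$ exceeds a constant depending only on $\alpha$.*

*Proof.* Take $\theta=\theta^\star$. The indicators $1\{X_i\le\theta^\star\}$ determine both $S(\theta^\star)$ and whether Step 1 succeeds. By Chernoff's bound, that step fails with probability $O(e^{-cm^2})$ for some $c>0$.

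Given any indicators for which it succeeds, each retained half consists of fixed numbers of independent draws from $P(\cdot\mid X\le\theta^\star)$ and $P(\cdot\mid X>\theta^\star)$. So the vectors $(a_j,b_j,t_j,t_j')$, $j=1,2$, are iid, with a law that does not depend on the indicators. Under that law,
$$E(a+b)=Et_1+m^4(Et_1)^2+m^4(Et_1')^2+2m^{-4}\ge m^{-4},$$
because $x+m^4x^2\ge-m^{-4}/4$ for every real $x$.

For small $|x|$, Taylor's theorem gives $\Phi(z+x+zx^2)\ge\Phi(z)+\phi(z)x$. Applying the Berry–Esseen theorem to $S(\theta^\star)$, we find that $\theta^\star$ is accepted with probability at least
$$E\{\Phi(z+a+za^2)+\Phi(z+b+zb^2)-1\}-O(1/\tau)\ \ge\ 1-\alpha+\phi(z)m^{-4}-O(1/\tau).$$
The remainder is uniform in $P$, and $1/\tau=O(m^{-5})$. □

This rule also satisfies $\mathcal E(\widehat C)=O(k^{-2/5})$, which completes (2). The proof is given as Theorem A.1 in the appendix.

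## 4 Examples

### 4.1 Clustered claims

By Lemma 2.1, the smallest level set containing $I_n$ is a calibrated flat-prior interval that is never more than twice as long as $I_n$. For clustered claims this factor cannot be reduced, even by a rule that knows $P$.

**Proposition 4.1.** *For all large $k$ there is a continuous $P$ such that, for each fixed $1<\gamma<2$, every flat-prior rule with coverage at least $1-\alpha$ at $P$ satisfies*
$$P(|C|>\gamma|I_n|)\ge\Phi\{-2z(1-1/\gamma)\}-\alpha/2-o(1).$$
*The limit on the right is positive.*

*Proof.* Let $P$ be uniform on each of four intervals of length $n^{-2}$, starting at $1-1/n$, $1$, $2$ and $3$. Give them masses $q-1/n$, $2/n$, $2z\tau/n$ and the remainder. Then $\theta^\star$ lies in the second cluster, and $Z=S(\theta^\star)$ is asymptotically standard normal. On the three gaps, $S$ equals $Z$, $Z$ and $Z+2z$, up to $o_P(1)$.

If $\theta^\star\in C$, then $C$ contains every point at which $D_n<D_n(\theta^\star)$. Apart from an event of vanishing probability, this has the following consequences.

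- If $Z>z$, then $|I_n|\le n^{-2}$, while $C$ contains the first gap, whose length is about $1/n$.
- If $Z<-z$, then $|I_n|\le1+o(1)$, while $C\supset[\theta^\star,3]$.
- If $-z<Z<0$, then $|I_n|=1+o(1)$, while $|C|\ge2z/(2z-|Z|)-o_P(1)$.

So covering $\theta^\star$ with $|C|\le\gamma|I_n|$ requires $-2z(1-1/\gamma)\le Z\le z$, up to an event of vanishing probability. Subtracting the probability of this range from $1-\alpha$ gives the claim. □

For example, at this distribution any valid 95% flat-prior interval is more than 50% longer than $I_n$ with limiting probability at least 0.07.

### 4.2 Gamma priors and equal-tailed intervals

Statement (2) concerns a flat prior and highest density intervals. With a fixed gamma prior, or with equal-tailed intervals, a distribution-free guarantee at the usual confidence levels is not available at any length. The argument for part (b) is of the type introduced by Bahadur and Savage (1956).

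**Proposition 4.2.** *Fix $n$ and $q$.*

*(a) Under a gamma prior with shape $a\ge1$ and scale $b$, every rule has worst-case coverage over continuous $P$ at most $\Pr\{\mathrm{Bin}(n,q)<nq\}$.*

*(b) If equal-tailed intervals are used instead, then for every prior as in Section 2 and every data-driven $\omega$, the worst-case coverage is zero.*

*Proof.* (a) Let $\hat\theta=X_{(\lceil nq\rceil)}$. Beyond $x_0=\max\{\hat\theta,2(a-1)b\}$, the log posterior density has slope at most $-1/(2b)$, whatever $\omega$ is.

A log-concave density on the line puts mass at most $t$ where it is at most $t$ times its maximum. To see this, compare it on each side of the mode with the exponential curve through the mode and the point of that height. The density at the upper endpoint of $C$ is therefore at least $\alpha$ times its maximum, so that endpoint is at most $x_0+2b\log(1/\alpha)$.

Now rescale any continuous $P$ by a factor tending to infinity. The limiting coverage is at most $P(\hat\theta\ge\theta^\star)$, which is the stated probability.

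(b) The posterior is log-concave on $[0,\infty)$, so its cumulative hazard is convex and vanishes at zero. The ratio of the endpoints of an equal-tailed interval is thus at most $R=\log(\alpha/2)/\log(1-\alpha/2)$.

Choose $M$ short intervals so far apart that no interval with endpoint ratio at most $R$ meets two of them. Let $P_j$ put mass $2\beta$ uniformly on the $j$th. Let all the $P_j$ share continuous components of mass $q-\beta$ to the left of these intervals and $1-q-\beta$ to their right. The laws of the samples are within $2n\beta$ in total variation, and the $M$ coverage events are disjoint. Some coverage is therefore at most $1/M+2n\beta$. Let $\beta\to0$ and $M\to\infty$. □

For $n=500$ and $q=0.995$, the bound in (a) is about 0.46.

## 5 Discussion

For flat-prior highest density intervals, the approximate calibration of Syring, Hong and Martin (2019) can be replaced by an exact distribution-free guarantee once $k$ is large. Over $\mathcal P_L$, the least possible price is a relative excess length of order $k^{-2/5}$. A better selection method cannot remove this price, because inequality (9) holds for all learning rates at once.

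The result has limits. The constants in (2) are not matched. Algorithm 1 is meant to establish the rate: it depends on the order of the data, and the $k$ it requires is very large. In particular, (2) says nothing about the original simulations, where $k\approx2.5$. The lower bound is also a worst case over a Lipschitz class, so it does not exclude gains at a particular distribution or over much smoother classes.

For the bootstrap rule with highest density intervals, Theorem 3.2 shows that worst-case excess length and worst-case undercoverage cannot both be $o(k^{-2/5})$. It does not identify their actual sizes.

## A Length of the tuned interval

**Theorem A.1.** *For fixed $\alpha$ and $L$, Algorithm 1 satisfies $\mathcal E(\widehat C)\le c'k^{-2/5}$ for some constant $c'$ and all sufficiently large $k$.*

*Proof.* Fix $P\in\mathcal P_L$ and use the coordinate $u=(x-\theta^\star)/\lambda$. All bounds are uniform in $P$. On $|u|\le\tau/L$ the sample has intensity $\tau\tilde f(u)$, where $\tilde f(0)=1$ and $\tilde f$ has Lipschitz constant $L/\tau$. Since $m/\tau\asymp m^{-4}\asymp k^{-2/5}$, we must show that $E|\widehat C|\le2z+O(m^{-4})$.

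*Step 1: a maximal inequality.* Call $G$ *admissible* if it is supported on $|v|\le O(m)$, and both its supremum norm and its variation on each unit interval are $O(1)$. Take a block of $\nu n$ observations, where $m^{-4}\lesssim\nu\le1$. Then, for every $p\ge2$,
$$\Big\|\sup\Big|\frac1\tau\sum_i\Big\{G\Big(\frac{u_i-y}\sigma\Big)-EG\Big(\frac{u_i-y}\sigma\Big)\Big\}\Big|\Big\|_p=O(\nu^{1/2}m^{-2}). \tag{12}$$
The sum runs over a terminal segment of the block. The supremum is over such segments, over $y$ in a given unit subinterval of $[-m,m]$, and over $|\sigma-1|\le1/m$.

We use Theorems 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996). For a class with envelope $\mathsf F$ and bounded normalized bracketing integral, they bound the $L^p$ norm of the supremum of a centered sum of $n'$ iid terms by a constant times $n'^{1/2}\|\mathsf F\|_2+n'^{1/p}\|\mathsf F\|_p$.

Here $\mathsf F$ is a constant times the indicator of a set with probability of order $m\tau/n$. A grid of mesh $\zeta^2$ in $(y,m\sigma)$ gives $O(\zeta^{-4})$ brackets of size $O(\zeta\|\mathsf F\|_2)$, by the variation bound. The resulting bound is $O((\nu m\tau)^{1/2})$. Doob's inequality handles the segments, and dividing by $\tau$ gives (12). The same argument applies to indicators of subintervals of $[-B,B]$, where $B=3zm$.

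*Step 2: conventions.* Let $Y=ES(-B)-S(-B)$, which has uniformly exponential tails. We work on an event $\Omega\subset\{|Y|\le\sqrt m\}$ whose complement has probability smaller than any power of $1/m$. We will shrink $\Omega$ finitely many times.

Write $O_*(x)$ for a quantity bounded on $\Omega$ by $xR$, uniformly over arguments within $10z$ of $Y$, where every moment of $R$ is bounded. The bound (12) extends to this random range by summing over unit intervals and using the Cauchy–Schwarz inequality with the tails of $Y$. By Markov's inequality, we may assume that each such $R$ is at most $m^{1/4}$ on $\Omega$.

Define $\bar S$ and its smallest zero $\hat y$ as in (8). Since $ES(u)=u+O(u^2/\tau)$, Step 1 gives
$$S(u)=u-Y+O_*(m^{-2}),\qquad\hat y=Y+O_*(m^{-2}),\qquad\bar S'=1+O_*(m^{-2}). \tag{13}$$
By monotonicity of $S$, every accepted $\theta$ is within $3z$ of $Y$ on $\Omega$. Now put
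$$W_j[G](y)=\frac2\tau\sum_{i\text{ in half }j}\{G(u_i-y)-EG(u_i-y)\},\qquad W=\tfrac12(W_1+W_2),$$
$$\delta(y)=-W[K](y)+m^4\,W_1[H](y+z)\,W_2[H](y+z).$$
The functions $K$ and $mH$ are continuous and piecewise linear, and they and their derivatives are admissible. Hence $W_j[H]=O_*(m^{-3})$, the function $\delta$ is absolutely continuous, and
$$\delta=O_*(m^{-2}),\qquad\delta'=O_*(m^{-2})\ \text{ almost everywhere}. \tag{14}$$

*Step 3: discarding observations and estimating the scale.* By Bernstein's inequality on a fine grid, we may assume the following on $\Omega$, for all $|\theta|\le2\sqrt m$.

- On each side of $\theta$, each half has more observations than the algorithm retains, while its first $\lfloor(1-2m^{-4})n_1\rfloor$ members have fewer. Indeed, the margins are at least of order $m\tau$, the standard deviations are $O(\tau)$, and varying $\theta$ changes the means by $O(\tau\sqrt m)$.
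- The ratio $\sigma_j=\hat\lambda_j/\lambda$ is within $m^{-3}$ of one. Indeed, the retained count in an interval of length of order $\tau^{1/3}$ lies between the counts for the half and for its initial part. Both have relative bias and relative standard deviation $O(\tau^{-2/3})=O(m^{-10/3})$.

Let $G$ be any of $K_+$, $K_-$, $mH$ and $mH(\cdot-2z)$. We claim that
$$A_j[G]=W_j[G](\theta)+O_*(m^{-4}). \tag{15}$$
There are three differences to bound.

First, the discarded terms form two sums over terminal segments of at most $2m^{-4}n_1+1$ observations, with kernels $G1\{v\le0\}$ and $G1\{v>0\}$. Their centered parts are $O_*(m^{-4})$ by (12). Their means at a fixed segment and scale are $O(m^{-4})$, by integration by parts, since these kernels have bounded primitives.

Second, at a fixed scale $\sigma$, the mean of the sum over the whole half is
$$\frac{2n_1}n\int G\Big(\frac{u-\theta}\sigma\Big)\tilde f(u)\,du=O(m/\tau).$$
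This follows by integration by parts, since $\int G=0$ and $G$ has a bounded primitive.

Third, we replace $\sigma_j$ by one in the centered sum. The only possible jump of $G$ is at zero, and scaling does not move it. So the derivative in $\sigma$ is $-m/\sigma$ times a centered sum with the admissible kernel $vG'(v)/m$. The replacement costs $O_*(m\cdot m^{-3}\cdot m^{-2})$. This proves (15).

In particular, the reset in Step 3 of the algorithm does not occur on $\Omega$ for $\theta$ within $3z$ of $Y$. Moreover, $a,b=O_*(m^{-2})$, and
$$b=W[K_-](\theta)+m^4W_1[H](\theta)W_2[H](\theta)+O_*(m^{-4}),$$
$$a=W[K_+](\theta)+m^4W_1[H](\theta+2z)W_2[H](\theta+2z)+O_*(m^{-4}).$$

*Step 4: the accepted set is nearly a level set.* Directly from (8),
$$S(\theta)=\bar S(\theta-z)+\frac1\tau\sum_{u_i\le\theta}\Lambda(u_i-\theta)=\bar S(\theta+z)-\frac1\tau\sum_{u_i>\theta}\Lambda(u_i-\theta).$$
Each normalized sum has mean $z+O(m^{-4})$, and an observation outside both halves contributes at most $1/\tau$. Substituting the expressions for $a$ and $b$ and the definitions of $K_\pm$ gives
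$$S(\theta)-(z+b+zb^2)=\bar S(\theta-z)-\delta(\theta-z)+O_*(m^{-4}),$$
$$S(\theta)+(z+a+za^2)=\bar S(\theta+z)+\delta(\theta+z)+O_*(m^{-4}).$$

By (13) and (14), the functions $\bar S\mp\delta$ have derivative $1+O_*(m^{-2})$ and equal $\mp\delta(\hat y)$ at $\hat y$. All accepted values therefore lie in $[\hat y-r,\hat y+r]$ for some $r=z+\delta(\hat y)+O_*(m^{-4})$. This includes those with $|S(\theta)|\le z/2$.

Since $\bar S(\hat y)=0$, (13) also gives
$$\int_{\hat y-r}^{\hat y+r}S=\int_z^r\{S(\hat y+v)+S(\hat y-v)\}\,dv=O_*(m^{-4}).$$
Outside this interval $|S|\ge z/2$, so extending it to a level set adds only $O_*(m^{-4})$ to its length. Also $\delta(\hat y)=\delta(Y)+O_*(m^{-4})$, by (13) and (14). Thus, on $\Omega$,
$$|\widehat C|\le2z+2\delta(Y)+O_*(m^{-4}). \tag{16}$$

*Step 5: expectation.* Condition on all the indicators $1\{u_i\le-B\}$. This fixes $Y$ and leaves the two halves independent. If $|Y|\le\sqrt m$, the kernels in $\delta(Y)$ are supported in $(-B,B)$.

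Let $\nu_j$ be the number of observations above $-B$ in half $j$, divided by its expectation. Then $E(\nu_j-1)^2=O(\tau^{-2})$. Each term $W_j[G](y)$ in $\delta(Y)$ has conditional mean
$$(\nu_j-1)\frac{2n_1}n\int G(u-y)\tilde f(u)\,du=O(|\nu_j-1|).$$
By conditional independence,
$$E\big[\delta(Y)1\{|Y|\le\sqrt m\}\big]=O(\tau^{-1}+m^4\tau^{-2})=O(m^{-5}).$$
The variable in brackets has bounded second moment by (12), so restricting it to $\Omega$ changes its expectation negligibly.

Finally, $|\widehat C|\le2|I(2z)|$ always, by Lemma 2.1. Lemma 3.1 then gives $E[|\widehat C|1_{\Omega^c}]=O(\tau)P(\Omega^c)^{1/2}=o(m^{-4})$. Taking expectations in (16) completes the proof. □

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Bhattacharya, I. and Martin, R. (2022). Gibbs posterior inference on multivariate quantiles. *Journal of Statistical Planning and Inference* 218, 106–121.

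Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis* 12, 1069–1103.

Holmes, C. and Walker, S. G. (2017). Assigning a value to a power likelihood in a general Bayesian model. *Biometrika* 104, 497–503.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Lyddon, S. P., Holmes, C. C. and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika* 106, 465–478.

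Pourmohamad, T., Richardson, R. and Sansó, B. (2026). Calibrated Bayesian nonparametric tolerance intervals. arXiv:2603.10924.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Syring, N., Hong, L. and Martin, R. (2019). Gibbs posterior inference on value-at-risk. *Scandinavian Actuarial Journal* 2019(7), 548–557.

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika* 106, 479–486.

Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

Thompson, W. R. (1936). On confidence ranges for the median and other expectation distributions for populations of unknown distribution form. *Annals of Mathematical Statistics* 7, 122–128.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.
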